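\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\allowdisplaybreaks
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Square-root approximation bounds for the total weight of on-time jobs on a fixed number of machines with a conflict graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Square-root approximation bounds for scheduling with a conflict graph}
\institute{}
\maketitle

\begin{abstract}
Weighted jobs with a common deadline are to be processed without preemptions on $m$ identical machines, and a conflict graph specifies the pairs of jobs that must not overlap in time.
The total weight of on-time jobs is to be maximised.
Zinder, Berli\'nska and Peter obtained the performance guarantee $m/2$ for unit processing times.
For every fixed $m$, this paper gives a deterministic polynomial-time algorithm with the guarantee $1+\sqrt{3m}$ for arbitrary processing times.
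The order $\sqrt m$ is best possible unless $\mathrm{P}=\mathrm{NP}$: for every fixed $m\ge 64$, it is NP-hard to achieve the guarantee $\lfloor\sqrt m\rfloor/8$, even if the weight of each job equals its processing time.
If $m\ge 16$ is part of the input, a guarantee below $m/2$ is obtained for arbitrary processing times.
\end{abstract}

\section{Introduction}

A set of jobs $N=\{1,\dots,n\}$ is available at time zero for processing on $m>1$ identical parallel machines. Job $j$ has a positive weight $w_j$ and a positive integer processing time $p_j$. In a schedule $\sigma$ it occupies one machine throughout an interval $[S_j(\sigma),C_j(\sigma))$ of length $p_j$. The intervals of two jobs must be disjoint if these jobs use the same machine or are adjacent in a given conflict graph $G(N,E)$. Two non-adjacent jobs are said to \emph{agree}. Given a common deadline $D$, the goal is to maximise
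\[
 F(\sigma)=\sum_{\{j:\;C_j(\sigma)\le D\}} w_j .
\]
The problem models, for example, the choice of maintenance tasks for one shift when tasks that affect the same part of a network must not run together \cite{zinder,ha}.

Let $\sigma^*$ be an optimal schedule and $\sigma^A$ the schedule produced by an algorithm $A$. The algorithm has performance guarantee $r$ if $F(\sigma^*)\le rF(\sigma^A)$ for all instances. The main theorem of Zinder, Berli\'nska and Peter \cite{zinder} gives the guarantee $m/2$ for unit execution time (UET) jobs and shows that it is tight for one family of algorithms. The present paper removes the restriction on the processing times, lowers the guarantee to order $\sqrt m$, and proves that this order is tight for all polynomial-time algorithms unless $\mathrm P=\mathrm{NP}$. The results are as follows.
\begin{itemize}
\item For every fixed $m$, the guarantee $1+\sqrt{3m}$ is achieved in deterministic polynomial time for arbitrary processing times, weights and conflict graphs (Theorem~\ref{thm:upper}). It is smaller than $m/2$ for all $m\ge16$. For such $m$, a guarantee below $m/2$ is achieved even when $m$ is part of the input (Corollary~\ref{cor:input}).
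\item For every fixed $m\ge64$, achieving the guarantee $\lfloor\sqrt m\rfloor/8$ for arbitrary processing times is NP-hard (Theorem~\ref{thm:lower}).
\item For fixed $m$ and equal weights, the guarantee $e/(e-1)+\varepsilon$ is achieved for arbitrary processing times and any fixed $\varepsilon>0$ (Proposition~\ref{prop:equal}).
\end{itemize}

In what follows, tardy jobs are left out of schedules, and $w(J)$ is the total weight of a set of jobs $J$. A set of at most $m$ pairwise agreeing jobs is called \emph{compatible}. Intervals can be assigned to $m$ machines whenever no point lies in more than $m$ of them. Hence a schedule is an assignment of intervals in $[0,D)$ such that the jobs running at any moment form a compatible set. Starting times may be real, since rounding all of them down preserves feasibility.

\section{Related work}

Scheduling with a conflict graph has been studied mostly for the makespan, see \cite{baker,even}. For the total weight of on-time jobs, \cite{zinder} solves the UET case with $m=2$ by matching and derives the guarantee $m/2$ from this solution. If $m$ is fixed, the UET case is a maximum coverage problem in which $D$ compatible sets are to be chosen. The standard analysis of the greedy algorithm \cite{pathria} therefore gives the guarantee $e/(e-1)$. No improvement of this constant is claimed here. Theorem~\ref{thm:lower} shows that, unless $\mathrm P=\mathrm{NP}$, no constant independent of $m$ extends to arbitrary processing times. If $m$ is part of the input, the problem contains the maximum clique problem with $m=n$, so the guarantee $m^{1-\varepsilon}$ is NP-hard to achieve \cite{zuckerman,zinder}. This is why $m$ is fixed in Theorem~\ref{thm:upper}.

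For arbitrary processing times, \cite{zinder,ha} develop exact formulations, and \cite{zinder} also gives heuristics. Using a single machine and an approximation scheme for the knapsack problem \cite{ibarra} gives the guarantee $m+\varepsilon$. For fixed $m$, neither a guarantee sublinear in $m$ nor a lower bound growing with $m$ appears to have been known. The recent progress on throughput maximisation, such as \cite{armbruster}, concerns jobs with time windows and without conflicts.

Several ideas below come from earlier work. The decomposition of a schedule uses shifting \cite{maass} and blocks with a bounded number of jobs, as in \cite{chuzhoy}. The algorithm is of the recursive greedy type \cite{charikar,chekuri}. The usual analysis of such algorithms loses a factor linear in the depth of the recursion. The square root is obtained here by using the fact that a level of a schedule can be omitted while the levels below it are kept. The lower bound uses a set system of the kind introduced for set cover \cite{lund,feige}. Its recursive composition, and the analogy with a critical branching process, come from the lower bounds for the group Steiner tree problem \cite{hkksw,hk}. The additional difficulty is again that a schedule may omit levels. It is handled by an encoding in the spirit of the Ruzsa--Szemer\'edi construction \cite{ruzsa}.

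\section{Scheduling jobs with equal weights}
\label{sec:equal}

A minimum makespan schedule for a set of jobs of bounded size can be found in polynomial time. It suffices to enumerate all acyclic sets of constraints ``$j$ is completed before $j'$ starts'', compute the earliest starting times, and take the best feasible result. Indeed, consider the constraints that hold in a minimum makespan schedule. Jobs that run together in the resulting earliest schedule overlap pairwise in the original one. Hence they have a common moment there and form a compatible set.

\begin{proposition}\label{prop:equal}
For fixed $m$ and $\varepsilon>0$, the guarantee $e/(e-1)+\varepsilon$ can be achieved in polynomial time for jobs with equal weights.
\end{proposition}
\begin{proof}
Fix an integer $b>m$. List the jobs of $\sigma^*$ by starting time, and cut $[0,D)$ at the starting time of every $b$-th job. Each cut interrupts at most $m$ jobs. Deleting them loses at most the fraction $m/b$ of the jobs and leaves at most $b+m$ jobs in each piece.

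Give each set of at most $b+m$ jobs a cost equal to its minimum makespan. Some such sets of total cost at most $D$ cover weight at least $(1-m/b)F(\sigma^*)$. The algorithm of \cite{khuller} selects sets within a given budget that cover at least the fraction $1-1/e$ of the largest weight coverable within this budget. Process the selected sets one after another, omitting repeated jobs, and take $b$ sufficiently large.
\qed
\end{proof}

\section{Scheduling jobs with arbitrary weights}

Let $h$ be the smaller of $m$ and the number of distinct values of $\lfloor\log_2p_j\rfloor$.

\begin{theorem}\label{thm:upper}
For every fixed $m$, there is a deterministic polynomial-time algorithm $A$ such that, for arbitrary processing times, weights and conflict graphs,
\[
 F(\sigma^*)\le\bigl(1+\sqrt{3h}\bigr)F(\sigma^A)\le\bigl(1+\sqrt{3m}\bigr)F(\sigma^A).
\]
\end{theorem}

\subsection{Decomposition into blocks}

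Let $Q\ge8$ be a power of two. It will be chosen later and depends only on $m$. A job is \emph{long} if $p_j>D/Q^Q$, and \emph{short} otherwise. Fewer than $mQ^Q$ long jobs can be on time. Therefore the best schedule consisting of long jobs can be found by enumeration, as in Section~\ref{sec:equal}.

For an offset $a\in\{0,\dots,Q-1\}$ and each integer $c$, put
\[
 \delta_c=Q^{a+cQ},\qquad \Lambda_c=\delta_{c+1}/Q .
\]
A short job $j$ has \emph{class} $c$ if $Q\delta_c\le p_j<\Lambda_c/Q$. In this case let $p'_j=\lceil p_j/\delta_c\rceil\delta_c$. Each short job has a class for all but three offsets. Its class is determined by $\lfloor\log_2p_j\rfloor$. If class $c$ contains a job $j$, then $\delta_{c+1}\le Q^{Q-1}p_j\le D$.

A \emph{block} $B$ of class $c$ is a non-empty set of jobs of class $c$, each with an interval of length $p'_j$ starting at a multiple of $\delta_c$. The union of these intervals must be an interval $[0,\ell(B))$ with $\ell(B)\le\Lambda_c$, and the jobs running at any moment must be compatible. The block is divided into \emph{slots} of length $\delta_c$. The non-empty set of jobs running in a slot $s$ is denoted by $B_s$. A block has at most $Q^{Q-1}$ slots and at most $mQ^{Q-1}$ jobs, so all blocks can be listed in polynomial time.

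A \emph{context} is a compatible set $X$ of jobs that have classes. Put $T(\emptyset)=D$. For $X\ne\emptyset$, put $T(X)=\delta_c$, where $c$ is the smallest class in $X$. A block $B$ is \emph{admissible} for $X$ if its class is smaller than all classes in $X$ and every set $X\cup B_s$ is compatible. In this case each slot $s$ has length $T(X\cup B_s)$, and
\begin{equation}\label{eq:small}
 \ell(B)\le T(X)/Q .
\end{equation}

Trees and forests for a context $X$ are defined recursively. The forest of height $0$ is empty. A \emph{tree} of height at most $k$ consists of a block $B$ admissible for $X$ and, for each slot $s$ of $B$, a forest for $X\cup B_s$ of height at most $k-1$ and length at most $T(X\cup B_s)$. The length of this tree is $\ell(B)$. A \emph{forest} of height at most $k$ is a collection of such trees, and its length is the sum of their lengths. No job may occur twice in a tree or a forest. By induction on the height,
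\begin{equation}\label{eq:hered}
 \text{a tree for }X'\text{ is also a tree for every context }X\subseteq X'.
\end{equation}

\begin{lemma}\label{lem:forest}
Let $W_S$ be the total weight of the short jobs in $\sigma^*$. For some offset there is a forest for $\emptyset$ of height at most $h$, length at most $(1+2/Q)D$ and weight at least $(1-5/Q)W_S$.
\end{lemma}
\begin{proof}
Choose the offset uniformly at random, and keep only the jobs of $\sigma^*$ that have a class. Stretch time by the factor $1+2/Q$. Then translate the schedule by a uniformly random amount between $0$ and the largest $\Lambda_c$ of a non-empty class. Delete a job of class $c$ if its new interval has a multiple of $\Lambda_c$ in its interior. This happens with probability at most $(1+2/Q)p_j/\Lambda_c\le2/Q$. Hence, for some outcome, weight at least $(1-5/Q)W_S$ remains.

The interval of a remaining job of class $c$ has length at least $p_j+2\delta_c$. Replace it by a subinterval of length $p'_j$ that starts at a multiple of $\delta_c$. The jobs running at any moment are still compatible. In each window $[i\Lambda_c,(i+1)\Lambda_c)$, the connected components of the union of the intervals of class $c$ are translated blocks.

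If $c<c'$, then $\delta_{c'}$ is a multiple of $\Lambda_c$. So a block that meets a block of a larger class lies within one slot of the latter. Attach each block to the slot containing it in the smallest larger class for which such a slot exists. Blocks attached to the same slot are disjoint in time, and so are the unattached blocks. This gives a forest for $\emptyset$ of length at most $(1+2/Q)D$. The blocks on a path from a root to a leaf have different classes, and each has a job running at every moment of the leaf. Thus the height is at most $h$.
\qed
\end{proof}

\subsection{Approximation algorithm}

The algorithm consists of two procedures that call each other. In both, $X$ is a context and $R$ is the set of jobs that are still available. The \emph{gain} of a procedure is the total weight of the jobs that it schedules.

\medskip\noindent
\textsc{Complete}$(X,B,R)$, where $B$ is admissible for $X$, returns a schedule within $[0,\ell(B))$.
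\begin{enumerate}
\item Start each job of $B\cap R$ as prescribed by $B$, and remove it from $R$.
\item For each slot $s$ in turn, place the result of \textsc{Fill}$(X\cup B_s,R)$ in $s$ and remove its jobs from $R$.
\end{enumerate}
The jobs of $B$ that were unavailable are not processed, but they still count as members of $B_s$.

\medskip\noindent
\textsc{Fill}$(X,R)$ starts with the empty schedule and repeats the following steps while the used length is at most $(1-1/Q)T(X)$.
\begin{enumerate}
\item For each block $B$ admissible for $X$, run \textsc{Complete}$(X,B,R)$ on a separate copy of $R$. Let $\rho(X,R)$ be the largest ratio of the gain to $\ell(B)$, or $0$ if no block is admissible.
\item If $\rho(X,R)=0$, stop. Otherwise append a result that attains $\rho(X,R)$, add its $\ell(B)$ to the used length, and remove its jobs from $R$.
\end{enumerate}

By (\ref{eq:small}) and induction, the result of \textsc{Fill}$(X,R)$ lies in $[0,T(X))$ and contains no job twice. Moreover, the jobs running in it at any moment, together with $X$, form a compatible set. There are at most $n+1$ iterations, and each makes polynomially many calls of \textsc{Fill} with strictly larger contexts. No block is admissible when $|X|=m$. Hence the running time is polynomial for fixed $m$.

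Algorithm $A$ computes \textsc{Fill}$(\emptyset,N)$ for each offset, computes the best schedule of long jobs, and returns the best of these $Q+1$ schedules.

\subsection{Performance guarantee}

Put $\theta=1-3/Q$ and define
\begin{equation}\label{eq:rec}
 t_1=1,\qquad r_k=\frac1{1-e^{-\theta/t_k}},\qquad t_{k+1}=1+\frac{r_k}{r_k+1}\,t_k .
\end{equation}
In the next lemma, trees and forests also stand for their sets of jobs.

\begin{lemma}\label{lem:greedy}
For all $k\ge1$, all contexts $X$ and all $R\subseteq N$:
\begin{enumerate}
\item[(a)] every tree $\tau$ for $X$ of height at most $k$ and length $\ell$ satisfies $w(\tau\cap R)\le t_k\,\rho(X,R)\,\ell$;
\item[(b)] for every forest $\Phi$ for $X$ of height at most $k$ and length at most $(1+2/Q)T(X)$, the gain of \textup{\textsc{Fill}}$(X,R)$ is at least $w(\Phi\cap R)/r_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement (a) holds for $k=1$, because \textsc{Complete} schedules all available jobs of its block.

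Assume (a) for $k$, and let $W=w(\Phi\cap R)$. Since $r_k\ge1$, it suffices to prove (b) when the final gain is less than $W$. Suppose that \textsc{Fill} has gained $g$ so far and that $R'$ is still available. Then $w(\Phi\cap R')\ge W-g$. Summing (a) over the trees of $\Phi$ gives
\[
 \rho(X,R')\ge\frac{W-g}{t_k(1+2/Q)T(X)}>0 .
\]
Thus the procedure continues until the used length exceeds $(1-1/Q)T(X)$. An iteration that uses length $\ell$ multiplies $W-g$ by at most $\exp\bigl(-\ell/(t_k(1+2/Q)T(X))\bigr)$. Since $(1-1/Q)/(1+2/Q)\ge\theta$, at the end $W-g\le We^{-\theta/t_k}$. This is (b).

Now assume (a) and (b) for $k$. Let $\tau$ have height at most $k+1$, root block $B$, and forests $\Phi_s$ in the slots of $B$. Put
\[
 W_0=w(B\cap R),\qquad W_1=\sum_s w(\Phi_s\cap R),\qquad\rho=\rho(X,R).
\]
Two estimates of $\rho$ will be combined. The first keeps the block $B$. Let $W_0+g$ be the gain of \textsc{Complete}$(X,B,R)$, and let $R_s$ be the set available when slot $s$ is filled. The forests $\Phi_s$ share no jobs with each other or with $B$, so $\sum_s w(\Phi_s\cap R_s)\ge W_1-g$. By (b), $r_kg\ge W_1-g$, and therefore
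\begin{equation}\label{eq:keep}
 \rho\ell\ge W_0+\frac{W_1}{r_k+1}.
\end{equation}
The second estimate omits $B$. By (\ref{eq:hered}), the trees of the forests $\Phi_s$ are trees for $X$. Their heights are at most $k$ and their total length is at most $\ell$. By (a),
\begin{equation}\label{eq:omit}
 W_1\le t_k\rho\ell .
\end{equation}
It follows from (\ref{eq:keep}) and (\ref{eq:omit}) that
\[
 W_0+W_1\le\rho\ell+\frac{r_k}{r_k+1}W_1\le t_{k+1}\rho\ell ,
\]
which is (a) for $k+1$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Consider first (\ref{eq:rec}) with $\theta=1$, and write $t=t_k\ge1$. The inequalities $1/x\le\coth x\le1/x+x/3$ give
\[
 t\le r_k=\frac12+\frac12\coth\frac1{2t}\le t+\frac12+\frac1{12t}.
\]
Put $b=3/2+1/(12t)$ and $\Delta=t_{k+1}-t=1-t/(r_k+1)$. Then
\[
 0\le\Delta\le\frac b{t+b}\le\frac3{2t+2}<1,
\]
because $b(2t+2)=3t+1/6+2b\le3(t+b)$. Consequently,
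\[
 (t_{k+1}+1/2)^2-(t_k+1/2)^2=\Delta(2t+1+\Delta)\le3 .
\]
Hence $(t_k+1/2)^2\le3k-3/4$ for all $k$, and
\[
 r_k^2\le(t_k+1/2)^2+\frac14+\frac1{144}<3k .
\]
The numbers $r_1,\dots,r_m$ depend continuously on $\theta$. So $Q$ can be chosen, depending only on $m$, such that for $\theta=1-3/Q$
\[
 r_k\le(1-5/Q)\sqrt{3k},\qquad k=1,\dots,m .
\]
Lemmas~\ref{lem:forest} and \ref{lem:greedy}(b) now give $W_S\le\sqrt{3h}\,F(\sigma^A)$. The long jobs of $\sigma^*$ have total weight at most $F(\sigma^A)$. Adding these two bounds proves the theorem.
\qed
\end{proof}

For UET jobs, either all jobs are long or all are short. The proof then gives the guarantee $\sqrt3$, which is below $m/2$ for every $m\ge4$. Algorithm $A$ can also replace the two-machine subroutine of \cite{zinder}.

\begin{corollary}\label{cor:input}
For every fixed $k\ge2$, the guarantee $m(1+\sqrt{3k})/k$ can be achieved for arbitrary processing times in polynomial time when $m\ge k$ is part of the input. For $k=16$, this guarantee is less than $m/2$.
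\end{corollary}
\begin{proof}
The $k$ machines that process the largest weight in $\sigma^*$ form a schedule of weight at least $kF(\sigma^*)/m$. Apply Theorem~\ref{thm:upper} with $k$ machines.
\qed
\end{proof}

\section{Inapproximability}

The following theorem shows that the dependence on both $m$ and $h$ in Theorem~\ref{thm:upper} is optimal up to a constant factor.

\begin{theorem}\label{thm:lower}
Let $m\ge h\ge64$ be fixed integers. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for $m$ machines has the guarantee $\lfloor\sqrt h\rfloor/8$. This holds even for instances with at most $h$ distinct processing times, $w_j=p_j$ for all $j$, and $D\le n$.
\end{theorem}

Throughout this section,
\[
 H=\lfloor\sqrt h\rfloor,\qquad L=H^2,\qquad\eta=1/(2L^2).
\]

\subsection{Label Cover and a set system}

An instance of Label Cover consists of a bipartite multigraph with vertex set $V$ and edge set $\mathcal E$, an alphabet $\Sigma$, and a map $\pi_f:\Sigma\to\Sigma$ for each edge $f$. A labelling $\alpha:V\to\Sigma$ satisfies the edge $f=(v,v')$, where $v$ is on the left side, if $\pi_f(\alpha(v))=\alpha(v')$. The following consequence of the PCP and parallel repetition theorems \cite{almss,raz} is used, see \cite{feige}. For every fixed $\eta>0$, there is an alphabet $\Sigma$ for which it is NP-hard to distinguish \emph{yes-instances}, where some labelling satisfies all edges, from \emph{no-instances}, where every labelling satisfies at most the fraction $\eta$ of the edges. This holds even if all vertices on the same side have the same degree.

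Put $K=|V|$. It can be assumed that the graph is regular and that $K>2L$. To achieve this, replace all vertices of each side by the same number of copies, so that the two sides become equal in size and large enough. Replace each edge by all edges between the copies of its ends. The largest satisfiable fraction of edges does not change, as is seen by selecting a random copy of each vertex.

Let $U=\mathcal E\times\{0,1\}^\Sigma$. A \emph{choice} is a pair $y=(v,\alpha)\in V\times\Sigma$. It defines the set
\[
 U_y=\begin{cases}
 \{(f,x):\ v\in f,\ x_{\pi_f(\alpha)}=1\}&\text{if $v$ is on the left side},\\
 \{(f,x):\ v\in f,\ x_\alpha=0\}&\text{if $v$ is on the right side}.
 \end{cases}
\]
Each vertex belongs to the fraction $2/K$ of the edges, so $|U_y|=|U|/K$. If a labelling $\alpha^*$ satisfies all edges, then the $K$ sets $U_{(v,\alpha^*(v))}$ partition $U$. The next two lemmas show that in a no-instance overlaps are unavoidable and that their effect accumulates. For $\mu\in[0,1]$, put
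\[
 \psi(\mu)=-2\ln\frac{1+e^{-\mu}}2=\mu-2\varphi(\mu/2),\qquad\text{where }\varphi(x)=\ln\cosh x .
\]
Since $0\le\varphi(x)\le x^2/2$, one has $3\mu/4\le\psi(\mu)\le\mu$.

\begin{lemma}\label{lem:step}
Consider a no-instance, finitely many choices $y_i$, not necessarily distinct, and numbers $\mu_i\in[0,1]$. If $u$ is uniform in $U$ and $Y=\sum_i\mu_i\one[u\in U_{y_i}]$, then
\[
 \EE\,e^{-Y}\ge\exp\Bigl(-\frac1K\sum_i\psi(\mu_i)\Bigr)-\eta .
\]
\end{lemma}
\begin{proof}
Write $y_i=(v_i,\alpha_i)$, and let $M_v$ be the sum of $\mu_i$ over all $i$ with $v_i=v$. Label the vertices independently: $v$ selects an index $i$ with $v_i=v$ with probability $\mu_i/M_v$ and takes the label $\alpha_i$. If $M_v=0$, the label is arbitrary. Let $q_f$ be the probability that $f$ is satisfied. The average of $q_f$ over the edges is at most $\eta$.

Fix $f=(v,v')$. For $\beta\in\Sigma$, let $A_\beta$ be the sum of $\mu_i$ with $v_i=v$ and $\pi_f(\alpha_i)=\beta$. Let $A'_\beta$ be the sum of $\mu_i$ with $v_i=v'$ and $\alpha_i=\beta$. Then $\sum_\beta A_\beta A'_\beta=M_vM_{v'}q_f$. For $u=(f,x)$, one has $Y=\sum_\beta(A_\beta x_\beta+A'_\beta(1-x_\beta))$, and hence
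\[
 \EE[e^{-Y}\mid f]=\exp\Bigl(-\frac{M_v+M_{v'}}2+\sum_\beta\varphi\Bigl(\frac{A_\beta-A'_\beta}2\Bigr)\Bigr).
\]
The function $\varphi$ is even, $\varphi(0)=0$ and $0\le\varphi''\le1$. Therefore, for $a,b\ge0$,
\[
 \varphi(a-b)\ge\varphi(a)+\varphi(b)-ab,\qquad\varphi(a+b)\ge\varphi(a)+\varphi(b).
\]
With $P_f=\exp\bigl(-\frac12\sum_{\{i:\,v_i\in f\}}\psi(\mu_i)\bigr)$, these inequalities give
\[
 \EE[e^{-Y}\mid f]\ge P_f\,e^{-M_vM_{v'}q_f/4}\ge P_f-\tfrac14P_fM_vM_{v'}q_f\ge P_f-q_f .
\]
The last step uses $P_f\le e^{-3(M_v+M_{v'})/8}$ and $Me^{-3M/8}\le8/(3e)<1$ for $M\ge0$. It remains to average over $f$. Since each vertex belongs to the fraction $2/K$ of the edges, Jensen's inequality shows that the average of $P_f$ is at least $\exp(-\sum_i\psi(\mu_i)/K)$.
\qed
\end{proof}

Let $\Omega$ be a product of finitely many finite sets, with the uniform probability measure. At most $L$ coordinates are designated as \emph{$U$-coordinates}, and they range over $U$. Let $d$ be a $U$-coordinate. A \emph{box of depth $d$} is a subset of $\Omega$ given by one constraint on each of the first $d$ coordinates: a $U$-coordinate must lie in a specified set $U_y$, and any other coordinate must have a specified value.

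A \emph{box forest} is a finite rooted forest whose members are boxes, possibly with repetitions, such that
\begin{itemize}
\item each child has greater depth than its parent and includes all constraints of its parent;
\item the measures of the children of a member sum to at most the measure of this member, and the measures of the roots sum to at most $1$.
\end{itemize}
The roots form generation $1$.

\begin{lemma}\label{lem:branch}
For a no-instance, the union of the boxes in generation $t$ of a box forest has measure at most $\frac e{e-1}\bigl(\frac4t+L\eta\bigr)$.
\end{lemma}
\begin{proof}
Put $\lambda_0=1$ and $\lambda_{r+1}=\psi(\lambda_r)$. The numbers $x_r=1-e^{-\lambda_r}$ satisfy $x_{r+1}=x_r-x_r^2/4$. Hence $1/x_{r+1}\ge1/x_r+1/4$ and $x_t\le4/t$.

Discard the generations after $t$. For a member $B$ of generation $\gamma$, put $r(B)=t-\gamma$. Reveal the coordinates of a random $\omega\in\Omega$ one at a time. Call $B$ \emph{pending at step $d$} if its depth exceeds $d$ and it is either a root or a child of a member of depth at most $d$. Let $I_d$ be the number of members of generation $t$ that have depth at most $d$ and contain $\omega$. Define
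\[
 Y_d=I_d+\sum_{B\text{ pending at }d}\lambda_{r(B)+1}\Pr(B\mid\omega_1,\dots,\omega_d).
\]
Then $Y_0\le\lambda_t$. The last of these variables, denoted by $I$, counts the members of generation $t$ that contain $\omega$.

Fix $\omega_1,\dots,\omega_{d-1}$. If $d$ is not a $U$-coordinate, no member has depth $d$. Then $Y_d$ has conditional expectation $Y_{d-1}$, and the conditional expectation of $e^{-Y_d}$ is at least $e^{-Y_{d-1}}$ by Jensen's inequality.

Let $d$ be a $U$-coordinate. Consider a member $B$ pending at step $d-1$, and put $\xi_B=\Pr(B\mid\omega_1,\dots,\omega_{d-1})$. If $\xi_B=0$, neither $B$ nor its children contribute to $Y_d$. Otherwise, let $U_{y(B)}$ be its constraint on coordinate $d$. There are two cases.
\begin{itemize}
\item The depth of $B$ is $d$. Then $\xi_B=1/K$. Put $\mu_B=\lambda_{r(B)}$. If $r(B)=0$, then $B$ contributes $\mu_B\one[\omega_d\in U_{y(B)}]$ to $I_d$. If $r(B)>0$, each child $B'$ becomes pending, with coefficient $\mu_B$ and conditional probability $\one[\omega_d\in U_{y(B)}]\Pr(B')/\Pr(B)$. Together the children contribute at most $\mu_B\one[\omega_d\in U_{y(B)}]$.
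\item The depth of $B$ exceeds $d$. Put $\mu_B=\lambda_{r(B)+1}K\xi_B\le1$. Then $B$ stays pending and contributes $\mu_B\one[\omega_d\in U_{y(B)}]$.
\end{itemize}
In both cases $\psi(\mu_B)/K\le\lambda_{r(B)+1}\xi_B$. Since
\[
 Y_d\le I_{d-1}+\sum_B\mu_B\one[\omega_d\in U_{y(B)}],
\]
Lemma~\ref{lem:step} shows that the conditional expectation of $e^{-Y_d}$ is at least $e^{-Y_{d-1}}-\eta$.

Combining all steps gives $\EE\,e^{-I}\ge e^{-\lambda_t}-L\eta$. Consequently,
\[
 (1-1/e)\Pr(I\ge1)\le1-\EE\,e^{-I}\le4/t+L\eta ,
\]
as required.
\qed
\end{proof}

\subsection{The scheduling instance}

The jobs will have levels $1,\dots,L$, divided into $H$ \emph{epochs} of $H$ consecutive levels. Put $L_k=(k-1)H$. For $1\le g\le H$, level $i=L_k+g$ has position $g$ in epoch $k$.

Identify $\Sigma$ with a cyclic group, and number the elements of each set $U_y$. Choose a prime $q$ with $(K|\Sigma|)^L<q\le2(K|\Sigma|)^L$. In particular, $q>H$. Let
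\[
 Z_k=\{1,\dots,|U|/K\}^{L_k}\times\Sigma^H\times\mathbb F_q^2 ,
\]
and write the elements of this set as $z_k=(a_k,c_k,b_k)$. A \emph{history} is any sequence
\[
 (z_1,y_1,\dots,y_H,\ z_2,y_{H+1},\dots,y_{2H},\ \dots,\ z_H,y_{L_H+1},\dots,y_L),
\]
where $z_k\in Z_k$ and the $y_l=(v_l,\alpha_l)$ are choices. Its prefix ending with $y_i$ is its \emph{node} of level $i$. A node in epoch $k$ determines two further objects.
\begin{itemize}
\item The vector $u_k\in U^{L_k}$. Its $l$-th entry is the element of $U_{y_l}$ whose number is the $l$-th entry of $a_k$.
\item The \emph{key} $\kappa_k\in\mathbb F_q$. It is the image of $(y_1,\dots,y_{L_k},c_k)$ under a fixed injection into $\mathbb F_q$.
\end{itemize}
The \emph{job of a node} of level $i=L_k+g$ is the tuple
\begin{equation}\label{eq:job}
\begin{split}
 \bigl(&z_1,\dots,z_{k-1};\quad u_k;\quad v_{L_k+1},\dots,v_i;\\
 &c_k+(\alpha_{L_k+1},\dots,\alpha_i,0,\dots,0);\quad b_k+g\,(\kappa_k,\kappa_k^2)\bigr).
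\end{split}
\end{equation}
It belongs to the set
\[
 N_i=Z_1\times\dots\times Z_{k-1}\times U^{L_k}\times V^g\times\Sigma^H\times\mathbb F_q^2 ,
\]
whose size is
\begin{equation}\label{eq:count}
 |N_i|=|Z_1|\cdots|Z_k|\,K^i .
\end{equation}

Let $N$ be the disjoint union of $N_1,\dots,N_L$, and let $D=|N_L|$. Each job of level $i$ has processing time and weight $p^{(i)}=D/|N_i|$. Thus each level has total weight $D$, and $p^{(i)}/p^{(i+1)}$ is an integer not smaller than $K$. Two distinct jobs agree if and only if they are the jobs of two nodes of one history. Such a history is called a \emph{witness} of the pair. In particular, jobs of the same level are in conflict. Since $L$ and $\Sigma$ are fixed, the instance can be constructed in polynomial time by listing all histories.

\begin{lemma}\label{lem:yes}
For a yes-instance, $F(\sigma^*)=H^2D$.
\end{lemma}
\begin{proof}
Let $\alpha^*$ satisfy all edges. Call a node \emph{honest} if all its choices have the form $(v,\alpha^*(v))$. By (\ref{eq:count}), there are $|N_i|$ honest nodes of level $i$.

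An honest node can be recovered from its job (\ref{eq:job}). The sets $U_{(v,\alpha^*(v))}$ partition $U$, so $u_k$ determines $y_1,\dots,y_{L_k}$ and $a_k$. The vertices $v_{L_k+1},\dots,v_i$ determine their labels. These determine $c_k$, then $\kappa_k$, and finally $b_k$. Hence each job belongs to exactly one honest node.

Divide $[0,D)$ equally among the honest nodes of level $1$. Recursively, divide the interval of each honest node equally among its honest extensions of the next level. A node of level $i$ receives an interval of length $p^{(i)}$. Process its job in this interval. The jobs running at any moment are the $L\le m$ jobs of one history. So all jobs are on time.
\qed
\end{proof}

In general a job belongs to many nodes. However, \emph{a node is determined by its job and its key}. Indeed, $\kappa_k$ gives $y_1,\dots,y_{L_k}$ and $c_k$, and the remaining entries of the node are then read from (\ref{eq:job}). The next lemma shows that two agreeing jobs of one epoch fix the key for all later epochs.

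\begin{lemma}\label{lem:key}
Let $j_0$, $j$ and $j'$ be pairwise agreeing jobs of increasing levels. Suppose that $j_0$ and $j$ belong to epoch $k$ and that $j'$ belongs to a later epoch. Then any witness of $\{j_0,j\}$ and any witness of $\{j,j'\}$ have the same node at the level of $j$.
\end{lemma}
\begin{proof}
Let $\kappa$, $\kappa'$ and $\kappa''$ be the keys of epoch $k$ in witnesses of $\{j_0,j\}$, $\{j,j'\}$ and $\{j_0,j'\}$, respectively. Let $g_0<g$ be the positions of $j_0$ and $j$, and let $\beta_0$ and $\beta$ be their last entries in (\ref{eq:job}). The job $j'$ contains $z_k$, and hence specifies a value $b$ of $b_k$. Then
\[
 \beta-\beta_0=(g-g_0)(\kappa,\kappa^2),\quad
 \beta-b=g(\kappa',\kappa'^2),\quad
 \beta_0-b=g_0(\kappa'',\kappa''^2).
\]
Therefore
\[
 g\kappa'=(g-g_0)\kappa+g_0\kappa'',\qquad
 g\kappa'^2=(g-g_0)\kappa^2+g_0\kappa''^2 .
\]
Multiplying the second equation by $g$ and subtracting the square of the first gives $g_0(g-g_0)(\kappa-\kappa'')^2=0$. Since $0<g_0<g<q$, it follows that $\kappa=\kappa''$, and then $\kappa'=\kappa$. The two nodes have the same job and the same key, so they coincide.
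\qed
\end{proof}

\begin{lemma}\label{lem:no}
For a no-instance, $F(\sigma^*)<8HD$.
\end{lemma}
\begin{proof}
Delete from $\sigma^*$ every job whose interval contains in its interior an endpoint of a longer job of $\sigma^*$. An endpoint of a job of level $i$ causes the deletion of at most one job of each later level, of total weight at most $p^{(i)}/(K-1)$. The loss is therefore at most $2LD/(K-1)\le D$. From now on, only the remaining jobs are considered. Their intervals are pairwise nested or disjoint, and containment of jobs refers to their intervals.

Put $t=3H$. A job is \emph{anchored} if it is contained in a longer job of the same epoch. A job is \emph{deep} if it is contained in at least $t$ anchored jobs of earlier epochs.

\smallskip\noindent\emph{Jobs that are not deep.}
At any moment, at most $H$ running jobs are not anchored, one in each epoch. Among the running jobs that are anchored and not deep, consider the shortest. It is contained in all the others. So at most $t-1$ of these jobs belong to earlier epochs, and at most $H-1$ belong to its own epoch. Since weights equal processing times, the jobs that are not deep have total weight at most $(2H+t-2)D$.

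\smallskip\noindent\emph{Deep jobs.}
For each anchored job $j$, fix a longer job $j_0$ of the same epoch containing $j$, and fix a witness of $\{j_0,j\}$. Let $\nu(j)$ be the node of this witness at the level of $j$.

Fix a level $i'$ in an epoch $k'>1$, and let
\[
 \Omega=Z_1\times U^H\times Z_2\times U^H\times\dots\times Z_{k'-1}\times U^H ,
\]
where each $Z_k$ is one coordinate and each $U^H$ consists of $H$ $U$-coordinates. The \emph{point} of a job in $N_{i'}$ is the element of $\Omega$ formed by its entries $z_1,\dots,z_{k'-1}$ and the entries of its vector $u_{k'}$. Every element of $\Omega$ is the point of the same number of jobs in $N_{i'}$.

Let $j$ be an anchored job of level $i$ in an epoch $k<k'$. Its node $\nu(j)$ defines a box $B^0(j)$ in $\Omega$. This box prescribes the values $z_1,\dots,z_k$ of $\nu(j)$ and requires, for each $l\le i$, that the $l$-th $U$-coordinate lie in $U_{y_l}$. By (\ref{eq:count}), its measure is $p_j/D$. Suppose that a job $j'$ of level $i'$ is contained in $j$. Then $j'$ agrees with $j$ and $j_0$. By Lemma~\ref{lem:key}, a witness of $\{j,j'\}$ extends $\nu(j)$. By (\ref{eq:job}) and the definition of $u_{k'}$, the point of $j'$ lies in $B^0(j)$.

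The anchored jobs of the epochs before $k'$ form a rooted forest under containment. For a root $j$, put $B(j)=B^0(j)$. For a job $j$ with parent $\hat\jmath$, let $B(j)$ have the constraints of $B(\hat\jmath)$ up to the depth of $B(\hat\jmath)$, and the constraints of $B^0(j)$ beyond this depth. Then $B(j)$ has measure $p_j/D$ and contains $B(\hat\jmath)\cap B^0(j)$. The children of a job occupy disjoint parts of its interval, and the roots occupy disjoint parts of $[0,D)$. Hence the boxes $B(j)$ form a box forest.

A deep job of level $i'$ is contained in some job $j$ of generation $t$ and in all ancestors of $j$. Its point therefore lies in $B(j)$. By Lemma~\ref{lem:branch}, the deep jobs form at most the fraction $\frac e{e-1}(4/t+L\eta)$ of $N_{i'}$, and $N_{i'}$ has total weight $D$.

\smallskip
Adding the deleted jobs, the jobs that are not deep, and the deep jobs of all levels gives
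\begin{align*}
 \frac{F(\sigma^*)}D&\le1+(2H+t-2)+\frac e{e-1}\Bigl(\frac{4L}t+L^2\eta\Bigr)\\
 &=5H-1+\frac e{e-1}\Bigl(\frac{4H}3+\frac12\Bigr)<8H ,
\end{align*}
which proves the lemma.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
The constructed instance has $L\le h$ distinct processing times, $w_j=p_j$, and $D=|N_L|\le n$. By Lemma~\ref{lem:yes}, an algorithm with the guarantee $H/8$ returns weight at least $8HD$ for a yes-instance. By Lemma~\ref{lem:no}, it returns less for a no-instance. Thus it solves an NP-hard problem.
\qed
\end{proof}

\section{Conclusions}

For a fixed number $m$ of machines and arbitrary processing times, weights and conflict graphs, the best polynomial-time guarantee for the total weight of on-time jobs is of order $\sqrt m$, unless $\mathrm P=\mathrm{NP}$. The growth with $m$ requires both unequal weights and unequal processing times, since a constant guarantee is available when either are equal. The running time of the algorithm is a polynomial whose degree grows quickly with $m$, so the result is theoretical. It remains open to determine the coefficient of $\sqrt m$, which lies asymptotically between $1/8$ and $\sqrt3$, and to find the best guarantees for small $m$. In particular, for $m\le15$ the bound $1+\sqrt{3m}$ exceeds $m/2$.

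\end{document}
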